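\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\V#1{{\mathbf #1}}
\def\R{\mathbb R}
\def\GL{\operatorname{GL}}
\def\gepp{\operatorname{GEPP}}
\def\gecp{\operatorname{GECP}}

\title{Column orders for partial pivoting and the largest gap between
complete and partial pivoting growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with complete pivoting (GECP) can be viewed as partial
pivoting (GEPP) with a greedily chosen column order. Its worst-case growth
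factor $g_n$ in exact arithmetic is $n^{\Theta(\log n)}$, by results of
Wilkinson and of Shah and Urschel. We show that every nonsingular real
$n\times n$ matrix has a column order on which GEPP has growth
$n^{\mathcal O(\log n/\log\log n)}$, and that such an order can be found
deterministically in $\mathcal O(n^3\log^2 n)$ exact arithmetic operations.
Hence GECP is asymptotically suboptimal among strategies whose multipliers
are bounded by one. This answers a question of Peca-Medlin: the largest
amount by which GECP growth can exceed GEPP growth on the same matrix is
$(1-o(1))g_n$. Our bound holds more generally for matrices with $n$
independent columns and any number of rows, even if an opponent picks each
pivot row subject to a polynomial bound on the multipliers. In this wider
setting, when multipliers up to $n^{\varepsilon}$ are allowed for a fixed
$\varepsilon>0$, we prove that the order $\log n/\log\log n$ of the exponent
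is optimal.
\end{abstract}

\section{Introduction and motivations}

Gaussian elimination (GE) with pivoting factors a nonsingular matrix as
$PA\Pi=LU$, where $P$ and $\Pi$ are permutation matrices, $L$ is unit lower
triangular and $U$ is upper triangular. The standard strategies keep the
multipliers $L_{ij}$ at most one in magnitude. Wilkinson's error analysis
\cite{Wi61} then bounds the backward error in terms of the \emph{growth
factor}
\begin{equation}
\rho(A)=\frac{\max_{i,j,k}|A^{(k)}_{ij}|}{\max_{i,j}|A_{ij}|},
\end{equation}
where $A^{(k)}$ are the intermediate matrices of the elimination.

Requiring $|L_{ij}|\le1$ forces each pivot to be a largest entry of its
column. Melgaard and Gu \cite{MG15} call such strategies \emph{top-heavy}.
Apart from ties, the only freedom they have is the order of the columns.
Partial pivoting (GEPP) takes the columns as they come. Complete pivoting
(GECP) takes a column containing the largest remaining entry. The worst-case
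growth is exponential for the first order and quasi-polynomial for the
second, although GEPP behaves far better on Gaussian matrices
\cite{HT,Ur26}.

Peca-Medlin \cite{PM} proposed comparing the two strategies on one and the
same matrix. He showed that GEPP growth can exceed GECP growth by the trivial
maximum $2^{n-1}-1$. For the opposite direction he introduced
\begin{equation}\label{eq:cn}
c_n=\sup_{A\in\GL_n(\R)}\big(\rho^{\gecp}(A)-\rho^{\gepp}(A)\big),
\end{equation}
and asked how large $c_n$ is and how close it comes to the trivial bound
$g_n-1$, where $g_n$ is the worst-case GECP growth factor. His computed lower
bounds for $n\le100$ grow roughly like $\sqrt n$, well short of $g_n$, and he
conjectured that $c_n\to\infty$.

We will show that $c_n/g_n\to1$. No description of the matrices with growth
near $g_n$ is available, so we prove a statement about all matrices. In the
absence of ties, permuting the columns does not change GECP growth. It is
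therefore enough to find, for every matrix, a column order whose GEPP growth
is negligible compared with $g_n$. Our main result provides an order with
\begin{equation}\label{eq:main}
\rho^{\gepp}(A\Pi)\le n^{(8+o(1))\log n/\log\log n}.
\end{equation}
To our knowledge, no worst-case bound of the form $n^{o(\log n)}$ was
previously known for a top-heavy strategy, even one that searches through all
column orders.

\subsection{Outline of paper}

Section~\ref{sec:large} reviews the known worst-case bounds.
Section~\ref{sec:order} presents the column rule and its growth bound
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:gepp}). It also gives a lower
bound of the same form for threshold pivoting on rectangular matrices
(Theorem~\ref{thm:lower}). Section~\ref{sec:cn} deduces the asymptotics of
$c_n$ (Theorem~\ref{thm:cn}), shows that the gap persists on open sets, and
discusses what is left open. The results of Section~\ref{sec:order} are
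proved in Section~\ref{sec:proofs}.

\subsection{Background and notation}\label{sec:notation}

Matrices are real, arithmetic is exact and logarithms are natural. We write
$[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $A_{I,J}$ for the submatrix with
rows $I$ and columns $J$. The standard basis vectors are $\V e_i$. A norm
without a subscript is the Euclidean or spectral norm, and $\|\cdot\|_F$ is
the Frobenius norm.

We describe GE by column operations on a matrix $A\in\R^{m\times n}$ of rank
$n$. A step chooses a remaining column $\V x_j$ and a row $i$ with
$\V x_j(i)\ne0$, and replaces every column $\V x$ by
\begin{equation}\label{eq:step}
\V x-\frac{\V x(i)}{\V x_j(i)}\,\V x_j .
\end{equation}
Row $i$ and column $j$ become zero, and the other entries form the usual
Schur complement. The growth factor is the largest magnitude met in this
process divided by $\max_{i,j}|A_{ij}|$.

For $t\ge1$, the pivot row is \emph{$t$-admissible} if
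$|\V x_j(i)|\ge\|\V x_j\|_\infty/t$, that is, if the multipliers of the step
are at most $t$ in magnitude. This is threshold pivoting, and $t=1$ is
partial pivoting. GEPP breaks ties by taking the first eligible row.

\section{Large growth}\label{sec:large}

Let $g_n=\sup_{A\in\GL_n(\R)}\rho^{\gecp}(A)$. Wilkinson \cite{Wi61} proved
$g_n\le2n^{(\log n)/4+1/2}$ by comparing products of pivots with Hadamard's
determinant inequality. Bisain, Edelman and Urschel \cite{BEU} lowered the
coefficient $1/4$ to about $0.2078$. Related arguments give bounds
$n^{\mathcal O(\log n)}$ for rook pivoting \cite{Fo97} and for column choices
based on Euclidean norms or their random sketches \cite{MG15}. All of these
strategies are top-heavy.

For a long time the known lower bounds on $g_n$ were linear in $n$ (see
\cite{EU} for the history). Shah and Urschel recently showed that the
quasi-polynomial form of Wilkinson's bound is correct.

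\begin{theorem}[\cite{SU26}]\label{thm:SU}
There is a constant $c>0$ such that $g_n\ge n^{c\log n}$ for all sufficiently
large $n$.
\end{theorem}

They prove a similar bound for rook pivoting. They also show that every
nonsingular matrix has a row permutation with polynomial growth. That
permutation cannot in general have multipliers bounded by one, since with the
columns fixed this requirement leads back to GEPP. Their result therefore
does not control the quantity needed here,
\begin{equation}
h_n=\sup_{A\in\GL_n(\R)}\ \min_{\Pi}\ \rho^{\gepp}(A\Pi),
\end{equation}
where $\Pi$ ranges over permutation matrices.

\begin{remark}
The conjecture $c_n\to\infty$ by itself has a short proof. If GECP meets no
ties on $A$, the upper triangular matrix
$\left[\begin{smallmatrix}\delta\V I&A\\ \V 0&\delta\V I\end{smallmatrix}\right]$
has GEPP growth $1$, while for small $\delta>0$ GECP begins by eliminating
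$A$. Ties can be removed as in Section~\ref{sec:cn}, so $c_{2n}\ge g_n-1$.
This does not determine $c_n/g_n$, because Theorem~\ref{thm:SU} implies that
$g_{2n}/g_n$ is unbounded.
\end{remark}

\section{Small GEPP growth factors through column ordering}\label{sec:order}

\subsection{A column rule using ridge leverage scores}

Let $A\in\R^{m\times n}$ have rank $n\ge2$, and scale it so that
$\max_{i,j}|A_{ij}|=n^{-1/2}$. Fix a set $R$ of $n$ rows that maximizes
$|\det A_{R,[n]}|$. For a square matrix, $R$ consists of all the rows. At any
stage of the elimination, let $S$ be the $n\times n$ matrix formed by the
rows $R$ of the current columns, with used columns kept as zeros. If
$\sigma_1,\dots,\sigma_n$ are its singular values, define for $s\in\R$
\begin{equation}\label{eq:lev}
\ell_j(s)=(S\V e_j)^T(SS^T+e^{2s}\V I)^{-1}S\V e_j,\qquad
d(s)=\sum_j\ell_j(s)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+e^{2s}}.
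\end{equation}
These are the ridge leverage scores and the effective dimension, familiar
from column sampling \cite{AM15,CMM17}. The function $d(s)$ is a smooth count
of the singular values above $e^s$.

Given $t\ge1$, set
\begin{equation}\label{eq:param}
\lambda=\max\{256,\lceil\log(nt)\rceil\},\qquad H=4\lambda,\qquad
N=\Big\lceil\frac{2\log n}{\log\lambda}\Big\rceil,\qquad
q(s)=n\lambda^{-s/(2H)}.
\end{equation}
We treat $q(s)$ as a quota for $d(s)$. Algorithm~\ref{alg} finds the highest
level at which the quota is reached. It then takes a column whose score at
that level is large compared with its scores at the levels $0,H,\dots,NH$.

\begin{algorithm}[ht]
\caption{Choice of the next pivot column}\label{alg}
\begin{algorithmic}[1]
\Procedure{RidgeColumn}{$S$}
\State $a\gets$ the largest integer $a\ge1$ with $d(a-1)\ge q(a)$, or $0$ if
there is none
\State \Return a remaining column $j$ minimizing
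$\displaystyle\frac1{\ell_j(a)}\sum_{k=0}^N\frac{\ell_j(kH)}{d(kH)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The level $a$ is finite because $d(s)\le\|S\|_F^2e^{-2s}$, which decays
faster than $q(s)$.

\begin{theorem}\label{thm:upper}
Let $A\in\R^{m\times n}$ have rank $n\ge2$ and let $t\ge1$. If each pivot
column is chosen by Algorithm~\ref{alg}, then for every choice of
$t$-admissible pivot rows,
\begin{equation}
\rho(A)\le n\exp\Big(\frac{8\lambda\log n}{\log\lambda}+16\lambda^{3/2}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gepp}
We have $h_n\le n^{(8+o(1))\log n/\log\log n}$. For every $A\in\GL_n(\R)$, a
permutation satisfying \eqref{eq:main} can be computed deterministically with
$\mathcal O(n^3\log^2n)$ arithmetic operations and comparisons.
\end{corollary}

\begin{remark}
The saving can be described informally as follows. A determinant argument in
the style of Wilkinson shows that the number of singular values above a given
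level falls by a constant factor each time the level is multiplied by a fixed
power of $n$. This leaves room for about $\log n$ levels. We combine that
argument with a second estimate. Whatever row is chosen, the increase of $d$
integrated over an interval of levels is at most half the logarithm of a
ratio of two scores of the pivot column. Algorithm~\ref{alg} keeps this ratio
small enough that the count falls by a factor $\sqrt\lambda$ per level. Only
$N$ levels can then be occupied.
\end{remark}

\subsection{Worst-case growth factors for threshold pivoting}

Let $\gamma_n(t)$ be the best growth bound that a column strategy can
guarantee on all matrices with $n$ independent columns, with any number of
rows, against all choices of $t$-admissible pivot rows. The strategy may
depend arbitrarily on the matrix and on the earlier pivots. The next theorem
shows that the factor $\log\log n$ in Theorem~\ref{thm:upper} is the right
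one for this problem.

\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon\le1$. For every sufficiently large $n$ there are a matrix
$A\in\R^{m\times n}$ of rank $n$, with $m\le n+n\cdot n!$, and a rule that
chooses $n^\varepsilon$-admissible pivot rows using only the columns selected
so far, such that every column order gives
\begin{equation}
\rho(A)\ge n^{(\varepsilon^2/192-o(1))\log n/\log\log n}.
\end{equation}
Consequently, for fixed $C\ge\varepsilon$ and $n^\varepsilon\le t\le n^C$,
\begin{equation}
\gamma_n(t)=n^{\Theta(\log n/\log\log n)}.
\end{equation}
\end{theorem}

\section{GEPP and GECP growth factors on the same matrix}\label{sec:cn}

\subsection{Asymptotics of $c_n$ and small neighborhoods}

\begin{theorem}\label{thm:cn}
For every $n\ge2$ and $\delta>0$ there is a nonempty open subset of
$\GL_n(\R)$ on which
\begin{equation}\label{eq:open}
\rho^{\gecp}>g_n-\delta\qquad\text{and}\qquad\rho^{\gepp}<h_n+\delta .
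\end{equation}
Hence $g_n-h_n\le c_n\le g_n-1$, and as $n\to\infty$,
\begin{equation}\label{eq:asym}
g_n-c_n=g_n^{o(1)},\qquad \frac{c_n}{g_n}\to1,\qquad
\sup_{A\in\GL_n(\R)}\frac{\rho^{\gecp}(A)}{\rho^{\gepp}(A)}=g_n^{1-o(1)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $A$ with GECP growth above $g_n-\delta$, permuted so that its GECP
pivots lie in order on the diagonal. Let
$D=\operatorname{diag}(\theta,\theta^2,\dots,\theta^n)$ with $0<\theta<1$.
Passing to $DAD$ multiplies the $(i,j)$ entry of every Schur complement by
$\theta^{i+j}$. Each pivot thus becomes the unique largest entry of its Schur
complement, and the growth stays above $g_n-\delta$ if $\theta$ is close to
$1$. Both properties persist under small perturbations.

After pivoting on rows $I$ and columns $J$ of a matrix $B$, the $(i,j)$ entry
is $\pm\det B_{I\cup\{i\},J\cup\{j\}}/\det B_{I,J}$. A GEPP tie in any column
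order therefore requires two distinct minors to have equal squares. These are
finitely many nontrivial polynomial equations. We can thus perturb $DAD$ to a
nonsingular $B$ with $\rho^{\gecp}(B)>g_n-\delta$ on which neither strategy
meets a tie in any column order.

Choose $\Pi$ with $\rho^{\gepp}(B\Pi)\le h_n$. GECP selects the same entries
in $B\Pi$ as in $B$, so its growth is unchanged. Near $B\Pi$ both pivot
sequences are constant and both growth factors are continuous. This proves
\eqref{eq:open} and the lower bound on $c_n$. The upper bound holds because
$\rho^{\gepp}\ge1$. Finally, Corollary~\ref{cor:gepp} and
Theorem~\ref{thm:SU} give $h_n=g_n^{o(1)}$ and $g_n\to\infty$, which yield
\eqref{eq:asym}.
\end{proof}

Peca-Medlin \cite{PM} also asks whether small random perturbations of a
matrix with a large growth difference move both strategies toward the smaller
growth factor, and observes this for most of the extreme examples he tests.
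Theorem~\ref{thm:cn} shows that it can fail even when the difference is
asymptotically maximal. At a matrix in the open set, every sufficiently small
additive or orthogonal perturbation preserves \eqref{eq:open}. We make no
claim about the radius of this neighborhood.

\subsection{Discussion}

Theorem~\ref{thm:lower} uses a large number of rows and a polynomial
threshold. It does not show that Corollary~\ref{cor:gepp} is sharp. For
square matrices and $t=1$, Higham and Higham \cite{HH89} give matrices with
growth at least $(n+1)/2$ under every pivoting strategy, so
\[
\frac{n+1}2\le h_n\le n^{(8+o(1))\log n/\log\log n}.
\]
We do not know whether $h_n$ is bounded by a polynomial. By
Theorem~\ref{thm:lower}, any proof that it is must use the number of rows or
a much stronger property of the pivots than $n^\varepsilon$-admissibility.

Column permutations preserve orthogonality. So every orthogonal matrix
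without GECP ties can be reordered to an orthogonal matrix with the same GECP
growth and with GEPP growth at most $h_n$. We do not determine the orthogonal
analogue of $c_n$ here.

With our constants, \eqref{eq:main} improves on the bound of \cite{BEU} only
far beyond practical dimensions. We also have not analyzed
Algorithm~\ref{alg} in floating-point arithmetic.

\section{Proofs of results in Section~\ref{sec:order}}\label{sec:proofs}

Both theorems will follow from an analysis of the \emph{projection game} with
parameter $\tau\ge1$. It starts from linearly independent vectors
$\V x_1,\dots,\V x_n\in\R^n$ of norm at most $1$. In each round the
\emph{selector} names a remaining vector $\V x_j$. The \emph{opponent}
answers with a vector $\V f$ such that
\begin{equation}\label{eq:legal}
\V f^T\V x_j=1,\qquad\|\V f\|\,\|\V x_j\|\le\tau,
\end{equation}
and every $\V x_i$ is replaced by $\V x_i-(\V f^T\V x_i)\V x_j$. The named
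vector becomes zero, and the remaining ones stay linearly independent. We
write $S=[\V x_1\ \cdots\ \V x_n]$ for the current position.

\subsection{The upper bound}

With $\ell_j$ and $d$ as in \eqref{eq:lev}, define
\begin{equation}
\Phi(s)=\frac12\log\det(\V I+e^{-2s}S^TS)=\int_s^\infty d(u)\,du .
\end{equation}
A superscript $+$ denotes a quantity after one round.

\begin{lemma}\label{lem:step}
Suppose $\V x_j$ is named, and put $\omega_j=-\frac12(\log\ell_j)'$. For
every answer satisfying \eqref{eq:legal} and all real $s$ and $a$,
\begin{align}
\Phi^+(s)-\Phi(s)&\le\log\tau-(a-s)+\frac12\log\frac{\ell_j(s)}{\ell_j(a)},
\label{eq:dPhi}\\
d^+(s)-d(s)&\le\omega_j(s),\qquad\text{where }0\le\omega_j(s)\le1.
\label{eq:dd}
\end{align}
\end{lemma}

\begin{proof}
Put $\mu=e^{2s}$, $\V u=\V x_j/\|\V x_j\|$ and $X=(\V I-\V u\V u^T)S$. Since
$\V f^T\V x_j=1$, we can write $\|\V x_j\|\V f=\V u+\V g$ with
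$\V g\perp\V u$. Then $S^+=X-\V u\V g^TX$ and $\V u^TX=\V 0$, so
\[
X^TX=S^TS-S^T\V u\V u^TS,\qquad (S^+)^TS^+=X^TX+X^T\V g\V g^TX .
\]
The matrix determinant lemma gives
\begin{align*}
\frac{\det(X^TX+\mu\V I)}{\det(S^TS+\mu\V I)}
&=\mu\,\V u^T(SS^T+\mu\V I)^{-1}\V u=\frac{\mu\,\ell_j(s)}{\|\V x_j\|^2},\\
\frac{\det((S^+)^TS^++\mu\V I)}{\det(X^TX+\mu\V I)}
&=1+\V g^TXX^T(XX^T+\mu\V I)^{-1}\V g .
\end{align*}
Multiplying these identities, we obtain
\begin{equation}\label{eq:identity}
\Phi^+(s)-\Phi(s)=\tfrac12\log\ell_j(s)+\tfrac12\log\psi(s),\qquad
\psi(s)=\frac{\mu+\mu\,\V g^TXX^T(XX^T+\mu\V I)^{-1}\V g}{\|\V x_j\|^2}.
\end{equation}
For each eigenvalue $b\ge0$ of $XX^T$, the quantity $\mu b/(b+\mu)$ is
nondecreasing in $\mu$ and at most $\mu$. Hence $\psi$ is nondecreasing, and
\[
\psi(s)\le\frac{\mu(1+\|\V g\|^2)}{\|\V x_j\|^2}
\le\frac{e^{2s}\tau^2}{\|\V x_j\|^2}.
\]
Together with $\|\V x_j\|^2\ge e^{2a}\ell_j(a)$, this gives \eqref{eq:dPhi}.
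Differentiating \eqref{eq:identity} and using $\Phi'=-d$ and $\psi'\ge0$
gives $d^+-d\le\omega_j$. Finally, $\ell_j(s)$ is a nonnegative combination
of the functions $(\sigma_i^2+e^{2s})^{-1}$. So $\omega_j(s)$ is a weighted
average of the numbers $e^{2s}/(\sigma_i^2+e^{2s})\in[0,1]$.
\end{proof}

\begin{proposition}\label{prop:game}
Let $n\ge2$ and $\tau=nt$, with parameters as in \eqref{eq:param}. If the
selector follows Algorithm~\ref{alg}, then at every position
\[
\log\|S\|\le\frac{8\lambda\log n}{\log\lambda}+16\lambda^{3/2}.
\]
\end{proposition}

\begin{proof}
Write $q_k=q(kH)=n\lambda^{-k/2}$. From \eqref{eq:param} we have
$n,\tau\le e^\lambda$, $N+1\le\lambda/2$ and $1<q_{N-1}\le\sqrt\lambda$. Also
$\lambda^{1/(2H)}<e$.

We first record two properties of the rule. If $s\ge a$, the maximality of
$a$ gives $d(\lfloor s\rfloor)<q(\lfloor s\rfloor+1)$. Since $d$ and $q$ are
nonincreasing,
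\begin{equation}\label{eq:quota}
d(s)<q(s)\qquad\text{for all }s\ge a .
\end{equation}
Next, the quantity minimized in Algorithm~\ref{alg} is a ratio whose
numerators sum over $j$ to $N+1$ and whose denominators sum to $d(a)$. Its
minimum is thus at most $(N+1)/d(a)$. If $a\ge1$, then
$d(a)\ge e^{-2}d(a-1)\ge e^{-2}q(a)$. As $e^2(N+1)\le4\lambda$, the chosen
column satisfies
\begin{equation}\label{eq:ratio}
\frac{\ell_j(kH)}{\ell_j(a)}\le\frac{4\lambda\,d(kH)}{q(a)}
\qquad\text{for }0\le k\le N,\text{ whenever }a\ge1 .
\end{equation}

Measure the excess over the quota in the $k$th window by
\[
Y_k=\int_{kH}^{(k+1)H}\big(d(s)-q(s)-1\big)_+\,ds .
\]
Since $d\le n$, we always have $Y_0\le Hq_0$. Fix $1\le k\le N$ and assume
that $Y_{k-1}\le Hq_{k-1}$ at every position. We will show that at every
position
\begin{equation}\label{eq:claim}
\Phi((k-1)H)\le4Hq_{k-1}\qquad\text{and}\qquad Y_k\le Hq_k .
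\end{equation}

Call a position \emph{calm} if $a<kH$ and \emph{active} otherwise. The
initial position is calm. Indeed, there $\|S\|_F^2\le n$, so
$d(b-1)\le ne^{-2(b-1)}<q(b)$ for every $b\ge2$, and $a\le1$.

\emph{Rounds from a calm position.} By \eqref{eq:quota}, a calm position has
$Y_k=0$ and
\[
\Phi((k-1)H)\le\int_{(k-1)H}^\infty q(s)\,ds+H+Y_{k-1}
\le\frac{2H}{\log\lambda}\,q_{k-1}+H+Hq_{k-1}\le3Hq_{k-1}.
\]
One round raises $\Phi(s)$ by at most $\log\tau\le H$, by \eqref{eq:dPhi}
with both levels equal. It raises $d(s)$ by at most $1$, by \eqref{eq:dd}.
The next position therefore has $Y_k=0$ and $\Phi((k-1)H)\le4Hq_{k-1}$.

\emph{Rounds from an active position.} Put $\delta=a-kH\ge0$, so that
$q(a)=q_k\lambda^{-\delta/(2H)}$. Using $d\le n$ and $q_k>\lambda^{-1/2}$ in
\eqref{eq:ratio}, we get
\[
\frac{\ell_j((k-1)H)}{\ell_j(a)}\le4\lambda^{3/2}ne^{\delta}
\le e^{2\lambda+\delta}.
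\]
Then \eqref{eq:dPhi} gives
\begin{equation}\label{eq:drop}
\Phi^+((k-1)H)-\Phi((k-1)H)\le\lambda-(H+\delta)+\lambda+\frac\delta2
=-\frac{H+\delta}2 .
\end{equation}
Combined with the calm case, this proves the first half of \eqref{eq:claim}.
Since $d$ is nonincreasing, it follows that at every position
\begin{equation}\label{eq:dbound}
d(kH)\le\Phi((k-1)H)/H\le4\sqrt\lambda\,q_k .
\end{equation}
Since $\Phi\ge0$, it also follows from \eqref{eq:drop} that over any run of
consecutive rounds played from active positions,
\begin{equation}\label{eq:time}
\sum(1+\delta/H)\le8q_{k-1}.
\end{equation}

Now consider the effect of one such round on $Y_k$. For $s\ge a$, the
integrand is zero after the round by \eqref{eq:quota} and \eqref{eq:dd}. For
$s<a$, it rises by at most $\omega_j(s)$. By \eqref{eq:ratio},
\eqref{eq:dbound} and $16\le\sqrt\lambda$,
\[
Y_k^+-Y_k\le\int_{kH}^a\omega_j(s)\,ds
=\frac12\log\frac{\ell_j(kH)}{\ell_j(a)}
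\le\frac12\log\big(16\lambda^{3/2}\lambda^{\delta/(2H)}\big)
\le\Big(1+\frac\delta H\Big)\log\lambda .
\]
Every maximal run of active positions follows a calm position, so it starts
with $Y_k=0$. Summing with \eqref{eq:time} gives
\[
Y_k\le8q_{k-1}\log\lambda=8\sqrt\lambda\,(\log\lambda)\,q_k\le Hq_k,
\]
because $2\log\lambda\le\sqrt\lambda$ for $\lambda\ge256$. This proves
\eqref{eq:claim}, and by induction it holds for all $1\le k\le N$.

Finally, $\log\|S\|\le s+\Phi(s)$ for every $s$. Taking $s=(N-1)H$ gives
\[
\log\|S\|\le(N-1)H+4Hq_{N-1}
\le\frac{8\lambda\log n}{\log\lambda}+16\lambda^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the standard maximal volume argument (cf.\ \cite{GT01}). By Cramer's
rule and the choice of $R$, we have $A=CA_{R,[n]}$ with all $|C_{ij}|\le1$.
Every $\V x$ in the column space of $A$ satisfies $\V x=C\V x_R$, where
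$\V x_R$ is its restriction to $R$. Hence
\[
\|\V x\|_\infty\le\sqrt n\,\|\V x_R\|,\qquad
\|\V x_R\|\le\sqrt n\,\|\V x\|_\infty .
\]
By our scaling, the initial columns have $\|\V x_R\|\le1$. On the
restrictions, the step \eqref{eq:step} is a round of the projection game with
$\V f=C^T\V e_i/\V x_j(i)$. If row $i$ is $t$-admissible, then
\[
\|\V f\|\,\|(\V x_j)_R\|
\le\frac{\sqrt n}{|\V x_j(i)|}\cdot\sqrt n\,\|\V x_j\|_\infty\le nt .
\]
So Proposition~\ref{prop:game} applies. Every current entry is at most
$\sqrt n\,\|S\|$ in magnitude, while the largest initial magnitude is
$n^{-1/2}$. Thus $\rho(A)\le n\max\|S\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gepp}]
Run Algorithm~\ref{alg} with $t=1$, choose each row as GEPP would, and let
$\Pi$ record the column order. A GEPP row choice depends only on the current
column and the earlier steps, so GEPP on $A\Pi$ repeats these pivots.
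Theorem~\ref{thm:upper} now gives \eqref{eq:main}.

For the cost, if $a\ge1$ then $q(a)\le d(a-1)\le n\|S\|^2e^{-2(a-1)}$, so
$a\le2\log\|S\|+2$. By Proposition~\ref{prop:game}, only
$\mathcal O(\log^2n)$ integer levels $s$ need to be examined. The scalars
$e^{2s}$ and $q(s)$ do not depend on $A$ and are precomputed. For each level
we store $(S^TS+e^{2s}\V I)^{-1}$, whose diagonal gives the scores through
\[
\ell_j(s)=1-e^{2s}\big[(S^TS+e^{2s}\V I)^{-1}\big]_{jj}.
\]
Forming this inverse costs $\mathcal O(n^3)$ operations. Each of the $n$
steps changes $S^TS$ by a matrix of rank at most two, so the
Sherman--Morrison--Woodbury formula updates the inverse in $\mathcal O(n^2)$
operations.
\end{proof}

\subsection{The lower bound}

The opponent will repeatedly turn $r$ independent directions into
$r/\log^{\mathcal O(1)}n$ directions that are longer by a power of $n$. The
difficulty is that the selector can name a long vector as soon as it appears.
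The opponent responds by adding multiples of it to other vectors. If the
selector keeps pursuing it, a second long direction is created along the way.

The first lemma produces that second direction. Its proof is a
six-dimensional version of the computation of Viswanath and Trefethen
\cite{VT98} for Gaussian triangular matrices. The extra dimensions allow a
union bound over all orders.

\begin{lemma}\label{lem:cell}
For every sufficiently large $K$ there is $V\in\R^{K\times K}$ with
$1\le|V_{ki}|\le K^4$ and the following property. Start with
$\V z_i=\V e_i\in\R^K$. In round $k$, remove any remaining index $j$ and
replace every other remaining $\V z_i$ by $\V z_i-(V_{ki}/V_{kj})\V z_j$.
Then, whatever the order, after $K-6$ rounds some remaining vector has
$\|\V z_i\|_\infty\ge\exp(K^{1/3})$.
\end{lemma}

\begin{proof}
Let $V$ have independent standard normal entries. With probability $1-o(1)$
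all their magnitudes lie in $[K^{-3},K]$. Multiplying $V$ by $K^3$ at the end
does not affect the process.

Fix an order, which by symmetry we take to be $1,2,\dots,K-6$. The last six
vectors are the columns of $Z_1$, where $Z_{K-5}=\V I_6$ and
\[
Z_k=\begin{bmatrix}-\V v_k^T/V_{kk}\\ \V I_{K-k}\end{bmatrix}Z_{k+1},
\qquad\V v_k=(V_{ki})_{i>k}.
\]
By the determinant lemma,
$\det(Z_k^TZ_k)=X_k\det(Z_{k+1}^TZ_{k+1})$ with $X_k=1+\chi_k/V_{kk}^2$. Here
$\chi_k$ is the squared norm of the projection of $\V v_k$ onto the column
space of $Z_{k+1}$. That space has dimension six and depends only on the rows
of $V$ after row $k$. Hence the $X_k$ are independent, and $1/X_k$ has the
$\operatorname{Beta}(\frac12,3)$ distribution. For $p>0$,
\[
\mathbb E X_k^{-p}=\frac{15/8}{(p+\frac12)(p+\frac32)(p+\frac52)}\le2p^{-3}.
\]
Markov's inequality with $p=\sqrt K$ gives
\[
\mathbb P\big(\det(Z_1^TZ_1)\le e^{\sqrt K}\big)\le e^K(2K^{-3/2})^{K-6}.
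\]
This is still $o(1)$ after multiplication by the number of orders, which is
at most $K^K$. When the determinant exceeds $e^{\sqrt K}$, Hadamard's
inequality gives a column of $Z_1$ of norm at least $e^{\sqrt K/12}$. For
large $K$, that column has an entry of magnitude at least $\exp(K^{1/3})$.
\end{proof}

We next study a simpler game on coefficient vectors. The \emph{free game}
starts from $\V p_i=\V e_i\in\R^r$, $i\in[r]$. When the selector names
$\V p_j$, it is removed, and the opponent replaces each other remaining
$\V p_i$ by $\V p_i-\eta_i\V p_j$, with scalars $\eta_i$ of its choice. By
induction,
\begin{equation}\label{eq:unit}
\V p_i(i)=1\quad\text{and}\quad\V p_i(l)=0
\qquad\text{for all distinct remaining indices }i,l .
\end{equation}

\begin{lemma}\label{lem:free}
Let $K$ be as in Lemma~\ref{lem:cell}, let $2\le G\le\exp(K^{1/3})$ and
$r\ge4K$, and put $M=8rK^{11}G$. While keeping all $|\eta_i|$ and
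$\|\V p_i\|_1$ at most $M$, the opponent can force a position of the free
game that admits vectors $\V b_1,\dots,\V b_{r'}$, with $r/(4K)\le r'\le r$
and $\|\V b_\alpha\|_1\le1$, such that:
\begin{enumerate}
\item[(i)] for each remaining $i$, at most one $\V b_\alpha^T\V p_i$ is
nonzero, and a nonzero value satisfies
$|\V b_\alpha^T\V p_i|\ge\max\{G/2,\ \|\V p_i\|_1/(4K)\}$;
\item[(ii)] for each $\alpha$, some remaining $i$ has
$\V b_\alpha^T\V p_i\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=4rK^6G$. Choose $\lfloor r/K\rfloor$ disjoint \emph{cells} of $K$
indices, each identified with $[K]$. A cell is \emph{fresh}, \emph{busy} or
\emph{spent}, and all cells start fresh. A cell that becomes spent stays so,
and at that moment it creates one auxiliary vector $\V w$, called a
\emph{carrier}. At its creation $\V w$ is supported in that cell and has a
\emph{marked} coordinate $u$ with $\V w(u)=\|\V w\|_\infty=1$. A carrier may
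later change slightly, but it keeps its mark.

Every remaining vector will have one of three forms.
\begin{itemize}
\item A \emph{plain} vector is $\V p_i=\V e_i$. These lie outside the cells,
in fresh cells, or in cells spent under rule 1 below.
\item A \emph{seed} is $\V p_i=\theta\V w$ with $|\theta|\ge G$. It is the
only remaining vector of the spent cell that created $\V w$.
\item A busy cell \emph{hosts} one carrier $\V w$, and its vectors are
$\V p_i=\V z_i+Tv_i\V w$. Here $\V z_i$ is supported in the cell, and each
weight satisfies $v_i=0$ or $1\le|v_i|\le K^4$. At least one weight is
nonzero.
\end{itemize}
Each carrier either belongs to a seed or is hosted by exactly one busy cell.
To \emph{send} a carrier $\V w$, the opponent takes a fresh cell and adds
$TV_{1i}\V w$ to its $i$th vector, for every $i$. The cell becomes busy, with
$\V z_i=\V e_i$ and $v_i=V_{1i}$. A carrier is sent only when it is a
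multiple of the named vector, so this is a legal move.

When $\V p_j$ is named, the opponent acts as follows.
\begin{enumerate}
\item If $j$ lies in a fresh cell, that cell becomes spent and creates the
carrier $\V e_j$, which is sent at once.
\item If $\V p_j$ is a seed, its carrier is sent.
\item If $j$ lies in a busy cell and $v_j\ne0$, set
\[
\V w'=\frac{\V p_j}{Tv_j}=\V w+\frac{\V z_j}{Tv_j},\qquad
\V z_i'=\V z_i-\frac{v_i}{v_j}\V z_j .
\]
For any new weights $v_i'$, the choice $\eta_i=(v_i-v_i')/v_j$ turns the
other vectors of the cell into $\V z_i'+Tv_i'\V w'$. The carrier is updated
to $\V w'$, and the new weights are chosen as described next.
\item In all other cases, every $\eta_i$ is zero.
\end{enumerate}

A busy cell passes through two stages. In the first, its weights after $k$
applications of rule 3 are $V_{k+1,i}$, so the $\V z_i$ follow the process of
Lemma~\ref{lem:cell}. This stage ends as soon as some remaining $\V z_i$ has
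$\|\V z_i\|_\infty\ge G$. By that lemma, at least six vectors then remain in
the cell. Call one such index $i$ the \emph{leader}.

In the second stage, the opponent gives weight $1$ to the leader $i$, weight
$v_l=\pm1$ to one other remaining index $l$, and weight $0$ to the rest. By
the triangle inequality, the sign can be chosen so that
$\|\V z_i-v_l\V z_l\|_\infty\ge G$. Whichever of $i,l$ is named, the
$\V z$-vector of the other becomes $\pm(\V z_i-v_l\V z_l)$, and that index is
the new leader. This is repeated until an application of rule 3 leaves only
the leader in the cell. In that round the leader receives weight $0$ and
$\V w'$ is sent on. The cell becomes spent and the leader becomes a seed. The
new carrier is the seed divided by an entry of largest magnitude.

At the end of the first stage, $\|\V z_i\|_\infty\le(1+K^4)G$ for all
remaining $i$. Every later $\V z$-vector in the cell is a signed sum of at
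most $K$ of these. So at all times
\[
\|\V z_i\|_1\le2K^6G=\frac T{2r}.
\]
There are at most $r$ rounds, and each changes at most one carrier. The
$1$-norms of all changes to all carriers therefore sum to at most $1/2$. In
particular $\|\V w\|_1\le K+1/2$, and a vector with nonzero weight satisfies
\begin{equation}\label{eq:pnorm}
\|\V p_i\|_1\le2KT|v_i|\le2K^5T=M .
\end{equation}
All other vectors have $1$-norm at most $T$, and every $|\eta_i|$ is at most
$TK^4\le M$.

A round uses at most two fresh cells. Stop as soon as fewer than two are
left, which must happen before the vectors run out. Let $r'$ be the number of
carriers, which equals the number of spent cells. At most $r'$ cells are
busy, so $2r'\ge\lfloor r/K\rfloor-1\ge r/(2K)$.

Let $\V w_1,\dots,\V w_{r'}$ be the current carriers and $u_1,\dots,u_{r'}$
their marks. Define $F_{\beta\alpha}=\V w_\alpha(u_\beta)$. The carriers were
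created in distinct cells, so the absolute values of the entries of $F-\V I$
sum to at most $1/2$. Hence $F$ is invertible and the rows of $F^{-1}$ have
$1$-norm at most $2$. Put
\[
\V b_\alpha=\frac12\sum_\beta(F^{-1})_{\alpha\beta}\,\V e_{u_\beta}.
\]
Then $\|\V b_\alpha\|_1\le1$, and $\V b_\alpha^T\V w_\beta$ equals $1/2$ if
$\alpha=\beta$ and $0$ otherwise. The marks lie in spent cells, and none is
the index of a remaining plain vector. So every $\V b_\alpha$ is orthogonal
to the plain vectors and to the $\V z_i$ of the busy cells. A seed
$\theta\V w_\alpha$ has the single nonzero value $\theta/2$ and has $1$-norm
at most $K|\theta|$. A vector $\V z_i+Tv_i\V w_\alpha$ with $v_i\ne0$ has the
single nonzero value $Tv_i/2$ and satisfies \eqref{eq:pnorm}. This proves
(i). Every carrier appears in a vector of one of these two kinds, which
proves (ii).
\end{proof}

We now return to the projection game. An \emph{$(r,B,\kappa)$-frame} for a
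position is a list of vectors $\V y_1,\dots,\V y_r$ of norm at most $1$ with
two properties. First, for each remaining $\V x$, at most one $\V y_i^T\V x$
is nonzero, and a nonzero value satisfies
\[
|\V y_i^T\V x|\ge\max\{B,\ \|\V x\|/\kappa\}.
\]
Second, for each $i$, some remaining $\V x$ has $\V y_i^T\V x\ne0$.

\begin{lemma}\label{lem:frame}
Let $K,G,r,M$ be as in Lemma~\ref{lem:free}, and suppose
$\tau\ge\kappa rM^2$. From a position with an $(r,B,\kappa)$-frame, the
opponent can force a position with an $(r',BG/2,4K\kappa)$-frame, where
$r/(4K)\le r'\le r$.
\end{lemma}

\begin{proof}
Let $Y$ be the matrix with rows $\V y_i^T$. At the starting position, put
$\V x_l$ in \emph{class} $i$ if $\V y_i^T\V x_l\ne0$, and let $\theta_l$ be
this value. Call the other remaining vectors \emph{idle}. The opponent
simulates the free game with one index for each class, and maintains
\begin{equation}\label{eq:sim}
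Y\V x_l=\theta_l\V p_i\quad\text{for $\V x_l$ in a remaining class $i$},
\qquad Y\V x_l=\V 0\quad\text{for idle }\V x_l .
\end{equation}

If the named vector $\V x_l$ is idle, the answer is
$\V f=\V x_l/\|\V x_l\|^2$. This applies an orthogonal projection to all the
vectors and changes no value of $Y$. If $\V x_l$ is in class $j$, the
opponent treats $\V p_j$ as named, takes the scalars $\eta_i$ from
Lemma~\ref{lem:free}, and answers
\[
\V f=\frac1{\theta_l}\Big(\V y_j+\sum_i\eta_i\V y_i\Big),
\]
where the sum is over the other remaining classes. By \eqref{eq:unit}, a
vector $\V x_k$ has $\V f^T\V x_k=\eta_i\theta_k/\theta_l$ if it is in class
$i\ne j$, and $\V f^T\V x_k=\theta_k/\theta_l$ if it is in class $j$. Idle
vectors are orthogonal to $\V f$. Thus $\V f^T\V x_l=1$, the other members of
class $j$ become idle, and \eqref{eq:sim} is preserved.

To bound the norms, let $\boldsymbol\xi_l$ be the starting value of
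$\V x_l/\theta_l$ after applying, in order, the orthogonal projections of the
idle rounds played so far. Then $\|\boldsymbol\xi_l\|\le\kappa$. For a
removed class $j$, let $l(j)$ be the member whose naming removed it. Every
$\V x_l$ in a remaining class $i$ satisfies
\[
\frac{\V x_l}{\theta_l}=\boldsymbol\xi_l
+\sum_{j\text{ removed}}\V p_i(j)\,\boldsymbol\xi_{l(j)} .
\]
Indeed, an idle round applies the same linear map to both sides. A round that
removes class $j$ subtracts $\eta_i$ times the corresponding identity for
$l(j)$. It follows that
\begin{equation}\label{eq:xnorm}
\|\V x_l\|\le\kappa|\theta_l|\,\|\V p_i\|_1 .
\end{equation}
Since $\|\V f\|\le rM/|\theta_l|$, we get
$\|\V f\|\,\|\V x_l\|\le\kappa rM^2\le\tau$. So every answer is legal.

When the free game reaches the position of Lemma~\ref{lem:free}, put
$\V y_\alpha'=Y^T\V b_\alpha$. These vectors have norm at most $1$ and are
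orthogonal to the idle vectors. For $\V x_l$ in a remaining class $i$, we
have $(\V y_\alpha')^T\V x_l=\theta_l\V b_\alpha^T\V p_i$. By
Lemma~\ref{lem:free}(i) and \eqref{eq:xnorm}, at most one of these values is
nonzero, and it has magnitude at least
$\max\{BG/2,\|\V x_l\|/(4K\kappa)\}$. A remaining class still has all its
members, so Lemma~\ref{lem:free}(ii) gives the second property of a frame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Play the projection game from $\V e_1,\dots,\V e_n$ with
$\tau=n^\varepsilon$. Put
\[
r_0=G=\lfloor n^{\varepsilon/8}\rfloor,\qquad K=\lceil\log^3n\rceil,\qquad
p=\Big\lfloor\frac{\log r_0}{\log(4K)}\Big\rfloor .
\]
For large $n$ we have $2\le G\le\exp(K^{1/3})$. The vectors
$\V e_1,\dots,\V e_{r_0}$ form an $(r_0,1,1)$-frame. After $k<p$ applications
of Lemma~\ref{lem:frame}, the frame has $4K\le r_0(4K)^{-k}\le r\le r_0$ and
$\kappa=(4K)^k\le r_0$. Therefore
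\[
\kappa rM^2\le64K^{22}r_0^6\le n^\varepsilon
\]
for large $n$, and the lemma applies again. After $p$ applications, whatever
the selector does, some remaining vector has
\begin{equation}\label{eq:long}
\|\V x\|\ge(G/2)^p
=\exp\Big(\Big(\frac{\varepsilon^2}{192}-o(1)\Big)
\frac{\log^2n}{\log\log n}\Big).
\end{equation}
From then on the opponent uses orthogonal projections.

Fix a deterministic version of this strategy. Over all $n!$ orders it uses at
most $n\cdot n!$ vectors $\V f$. Let the rows of $A$ be
$\V e_1^T,\dots,\V e_n^T$ together with all the $\V f^T/\|\V f\|$. Then $A$
has rank $n$, $\max_{i,j}|A_{ij}|=1$, and
\[
\|\V x\|/\sqrt n\le\|A\V x\|_\infty\le\|\V x\|
\qquad\text{for all }\V x\in\R^n .
\]
When column $j$ is selected, pivot on the row $\V f^T/\|\V f\|$ prescribed by
the strategy. By induction, the current columns of the elimination are
$A\V x_i$, where the $\V x_i$ are the current vectors of the game. The pivot
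equals
\[
\frac1{\|\V f\|}\ge\frac{\|\V x_j\|}\tau\ge\frac{\|A\V x_j\|_\infty}\tau,
\]
so its row is $n^\varepsilon$-admissible. The growth bound now follows from
\eqref{eq:long}, as the factor $\sqrt n$ is absorbed in the $o(1)$ term.

This gives the lower bound on $\gamma_n(t)$ for all $t\ge n^\varepsilon$. For
$t\le n^C$ we have $\lambda=\Theta(\log n)$, and Theorem~\ref{thm:upper}
gives the matching upper bound.
\end{proof}

\end{document}
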